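\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[a4paper,margin=80pt]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{expl}[proposition]{Example}
\newtheorem{axiomatization}{Axiomatization}
\renewcommand{\theaxiomatization}{\Roman{axiomatization}}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill\rule{0.5em}{0.5em}\medskip}
\newenvironment{example}{\begin{expl}\rm}{\hfill$\blacklozenge$\end{expl}}
\newcommand{\E}{\mathrm{E}_\rho}

\begin{document}

\title{\textbf{One Short Proof of Three Axiomatizations\\ for Variable Network Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Chakrabarti, Gogoi, Gilles, Borkotokey and Kumar give two axiomatizations of the
Expected Myerson Value and one of the Expected Position Value on the class of
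component additive variable network games. We derive all three from a single short
argument that presupposes only the random order formula for the Shapley value.

Each value is obtained by applying link deletion operators to a potential. Equal
bargaining power, balanced contributions and balanced link contributions then follow
from one identity for these operators, and one sign argument gives uniqueness in all
three cases. The representation also answers a question of these authors on the
existence of potentials.
\end{abstract}

\begin{description}
\item[Keywords:] Variable network game; Expected Myerson Value; Expected Position
Value; potential; axiomatization.
\item[JEL classification:] C71, D85.
\end{description}

\section{Introduction}

\citet{My77,My80} showed that the division of wealth among players in a communication
network is determined by two demands. Each component shares out what it produces, and
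two players lose equally when they break their link or, alternatively, when the other
one withdraws. The resulting rule is the \emph{Myerson Value}. The \emph{Position
Value} of \citet{Me88} and \citet{BOT92} pays the links first and lets each link pass
its payment on to its two ends. It was characterized by \citet{Sl05a}. \citet{JW96}
and \citet{Sl07} carried these results over to \emph{network games}, in which wealth
depends on the network itself.

Random networks entered this theory with \citet{CLN99}, whose links form
independently. \citet{Go08} and \citet{Gh12} allowed arbitrary distributions in
communication situations, while \citet{Bo21} studied network games with independent
links. \citet{Ch22} combine a network game with an arbitrary distribution into a
\emph{variable network game}. Their main result consists of three axiomatizations on
the class of component additive games. Together with component balance, either equal
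bargaining power or balanced contributions singles out the Expected Myerson Value,
and balanced link contributions singles out the Expected Position Value.

Their proof, the only one we know for this class, quotes from Jackson and Wolinsky and
from Slikker that the deterministic values satisfy component balance and the two
balanced contributions properties. It then verifies the three bilateral properties by
three different calculations with sums over networks. Uniqueness is argued three
times, and the last argument rests on the regularity of a linear system.

\paragraph{Our approach: Deletion operators}

We prove the three axiomatizations together and in full, without using any of the
deterministic results. Let $\partial_b$ measure the change in a function of the
distribution when the links in a set $b$ are deleted. Deleting $b$ and then $c$ is the
same as deleting $b\cup c$, so
\[
\partial_b\partial_c=\partial_b+\partial_c-\partial_{b\cup c}.
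\]
Shapley's formula shows directly that each value has the form $\Psi_i=D_iP$, where $P$
is one real function and $D_i$ is a linear combination of such operators. The two
balanced contributions properties become $D_jD_iP=D_iD_jP$, and equal bargaining power
is the case $b\subseteq c$ of the identity. No sum over networks is rearranged, no
game is expanded in a basis, and no linear system is solved.

The ingredients have a history. The potential is due to \citet{HM89}, and its
equivalence with balanced contributions in cooperative games to \citet{CS97} and
\citet{Or98}. For deterministic networks, the potential of the Myerson Value is used
by \citet{Qin96}, \citet{Ja03} and \citet{CG07}, and \citet{Sl05b} characterizes both
values by potentials. Our functions are the expectations of these potentials. The
minimal counterexample in the uniqueness step is the device of \citet{My77}. Our
contribution is the operator form of the axioms on distributions, and the resulting
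common proof. For other approaches to deterministic networks, see \citet{Go04}, who
treat both values through unanimity games, and \citet{Hu26}, who allows externalities
and establishes balanced contributions by an identity along cycles.

\paragraph{Structure of the paper}

Section 2 fixes notation. Section 3 recalls variable network games and derives the
potentials. Section 4 states and proves the three axiomatizations, and Section 5
records some by-products of the proof.

\section{Preliminaries: Network games}

The player set is $N=\{1,\dots,n\}$ with $n\geqslant2$. We write $\#S$ for the size of
a set $S$, and $S-u=S\setminus\{u\}$ whether or not $u\in S$.

\subsection{The Shapley value}

Let $U$ be a finite set and $\omega\colon2^U\to\mathbb R$ with
$\omega(\varnothing)=0$. The value of \citet{Sh53} assigns to $u\in U$ the payoff
\begin{equation}\label{eq:shapley}
\phi_u(\omega)=\sum_{\varnothing\neq S\subseteq U}c_U(S)\,[\,\omega(S)-\omega(S-u)\,],
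\qquad c_U(S)=\frac{(\#S-1)!\,(\#U-\#S)!}{\#U!}.
\end{equation}
The terms with $u\notin S$ are zero, and it will be useful to keep them. If the
members of $U$ arrive in a uniformly random order, $\phi_u(\omega)$ is the expected
increase of $\omega$ at the arrival of $u$. Thus $\phi$ is additive in $\omega$, and
$\sum_u\phi_u(\omega)=\omega(U)$ because the increases telescope.

\subsection{Networks and their distributions}

A \emph{link} is a pair $ij=\{i,j\}$ of distinct players. Let $g_S$ be the set of all
links within $S\subseteq N$, and $L_i$ the set of all links containing $i$. A
\emph{network} is a set $g\subseteq g_N$. The players with a link in $g$ form the set
$N(g)$, and the others are \emph{isolated} in $g$. The \emph{components} of $g$ are
its maximal non-empty connected subnetworks. They form the set $C(g)$.

Let $\mathbb P^N$ be the set of probability distributions on networks. Given
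$\rho\in\mathbb P^N$, we let $G$ be a random network with law $\rho$ and write $\E$
for the expectation. The \emph{extent} $g(\rho)$ is the union of all networks of
positive probability. For $b\subseteq g_N$, let $\rho^{-b}$ be the law of
$G\setminus b$.\footnote{In the notation of \citet{Ch22} this is the restriction
$\rho_{g_N\setminus b}$. Their $\rho^{-ij}$ and $\rho^{-i}$ are the cases $b=\{ij\}$
and $b=L_i$.} Then
\begin{equation}\label{eq:delete}
(\rho^{-b})^{-c}=\rho^{-(b\cup c)},\qquad g(\rho^{-b})=g(\rho)\setminus b,\qquad
\rho^{-b}=\rho\ \mbox{ if }\ b\cap g(\rho)=\varnothing .
\end{equation}

\subsection{Network games}

A \emph{network game} is a real function $v$ on networks with $v(\varnothing)=0$. It
is \emph{component additive} if $v(g)=\sum_{h\in C(g)}v(h)$ for all $g$. A network $g$
gives rise to a game among the players and a game among all possible links:
\[
\omega^m_g(S)=v(g\cap g_S)\quad(S\subseteq N),\qquad\qquad
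\omega^p_g(S)=v(g\cap S)\quad(S\subseteq g_N).
\]
The \emph{Myerson Value} and the \emph{Position Value} are
\begin{equation}\label{eq:Y}
Y^m_i(v,g)=\phi_i(\omega^m_g),\qquad\qquad
Y^p_i(v,g)=\tfrac12\sum_{\ell\in L_i}\phi_\ell(\omega^p_g).
\end{equation}
The Position Value is usually defined with only the links of $g$ as players. The
result is the same, since the arrival of a link outside $g$ changes nothing, and a
uniform order of $g_N$ induces a uniform order of $g$.

Both values pay zero to an isolated player, because neither her arrival nor that of a
link in $L_i$ changes the worth. Both distribute $v(g)$ in total, because $\phi$ does
and each link has two ends.

\section{Variable network games}

A \emph{variable network game} is a pair $(v,\rho)$ of a network game and a
distribution $\rho\in\mathbb P^N$. It is called component additive if $v$ is.

\begin{definition}
An \textbf{allocation rule} assigns to each $(v,\rho)$ a vector
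$\Psi(v,\rho)\in\mathbb R^N$ that is zero for all players isolated in $g(\rho)$. The
\textbf{Expected Myerson Value} and the \textbf{Expected Position Value} are the rules
\[
\Psi^m(v,\rho)=\E\,Y^m(v,G),\qquad\qquad\Psi^p(v,\rho)=\E\,Y^p(v,G).
\]
\end{definition}
No axiom below compares different network games. We therefore fix $v$ and regard
$\Psi_i$ as a function on $\mathbb P^N$.

\subsection{Deletion operators}

For a function $F$ on $\mathbb P^N$ and a set of links $b$, put
\[
\partial_bF(\rho)=F(\rho)-F(\rho^{-b}),
\]
and write $\partial_\ell$ for $\partial_{\{\ell\}}$. By (\ref{eq:delete}),
$\partial_b\partial_cF(\rho)=F(\rho)-F(\rho^{-b})-F(\rho^{-c})+F(\rho^{-(b\cup c)})$,
that is,
\begin{equation}\label{eq:key}
\partial_b\partial_c=\partial_b+\partial_c-\partial_{b\cup c}.
\end{equation}
In particular these linear operators commute, and $\partial_b\partial_c=\partial_b$ if
$b\subseteq c$. A player can give up her links all at once or one at a time, which
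leads to the operators
\[
D^m_i=\partial_{L_i},\qquad\qquad D^p_i=\tfrac12\sum_{\ell\in L_i}\partial_\ell .
\]

\subsection{Potentials for the two expected values}

Define
\[
P^m(\rho)=\E\sum_{\varnothing\neq S\subseteq N}c_N(S)\,\omega^m_G(S),\qquad\quad
P^p(\rho)=\E\sum_{\varnothing\neq S\subseteq g_N}c_{g_N}(S)\,\omega^p_G(S).
\]

\begin{proposition}\label{prop:pot}
For every network game $v$ and every player $i$, we have $\Psi^m_i=D^m_iP^m$ and
$\Psi^p_i=D^p_iP^p$.
\end{proposition}
\begin{proof}
Removing a member from $S$ has the same effect as removing the corresponding links
from the network. That is, for all $S$,
\[
\omega^m_G(S-i)=\omega^m_{G\setminus L_i}(S),\qquad\qquad
\omega^p_G(S-\ell)=\omega^p_{G-\ell}(S).
\]
Insert this in (\ref{eq:shapley}) and take expectations. We get
$\E\,\phi_i(\omega^m_G)=\partial_{L_i}P^m(\rho)$ and
$\E\,\phi_\ell(\omega^p_G)=\partial_\ell P^p(\rho)$. Now apply (\ref{eq:Y}).
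\end{proof}

\begin{example}\label{ex:trade}
In the intermediated trade situation of \citet{Ch22}, players 1 and 2 create one unit
of wealth if they are linked directly or through player 3. Otherwise no wealth is
created. Let $\alpha$, $\beta$ and $\gamma$ be the probabilities of $12\in G$, of
$G=\{13,23\}$ and of $G=g_N$. Then
\[
P^m=\tfrac12\alpha+\tfrac13\beta,\qquad\qquad P^p=\alpha+\tfrac12\beta+\tfrac16\gamma .
\]
Deleting one or both links of player 3 preserves $\alpha$ and turns $\beta$ and
$\gamma$ into zero. Hence $\Psi^m_3=\frac13\beta$ and
$\Psi^p_3=\frac12\beta+\frac16\gamma$.
\end{example}

\section{Axiomatizing the two expected values}

\begin{definition}
An allocation rule $\Psi$ satisfies \textbf{component balance} if, for all component
additive $(v,\rho)$ and all $h\in C(g(\rho))$,
\[
\sum_{i\in N(h)}\Psi_i(\rho)=\E\,v(G\cap h).
\]
It satisfies one of the following bilateral properties if the stated equation holds
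for all $(v,\rho)$ and all players $i\neq j$:
\begin{align*}
&\mbox{\textbf{equal bargaining power:}} & \partial_{ij}\Psi_i&=\partial_{ij}\Psi_j;\\
&\mbox{\textbf{balanced contributions:}} & D^m_j\Psi_i&=D^m_i\Psi_j;\\
&\mbox{\textbf{balanced link contributions:}} & D^p_j\Psi_i&=D^p_i\Psi_j.
\end{align*}
\end{definition}
These are the axioms of \citet{Ch22}. They state the first and third bilateral
property with links in $g(\rho)$ only, and the third without the common factor
$\frac12$. This makes no difference, as $\partial_\ell F(\rho)=0$ for
$\ell\notin g(\rho)$. Their three results are the following.

\begin{axiomatization}
On component additive variable network games, an allocation rule satisfies component
balance and equal bargaining power if and only if it is $\Psi^m$.
\end{axiomatization}

\begin{axiomatization}
On component additive variable network games, an allocation rule satisfies component
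balance and balanced contributions if and only if it is $\Psi^m$.
\end{axiomatization}

\begin{axiomatization}
On component additive variable network games, an allocation rule satisfies component
balance and balanced link contributions if and only if it is $\Psi^p$.
\end{axiomatization}

\subsection{Proof of Axiomatizations I, II and III}

Where the superscript $m$ or $p$ is omitted from $Y$, $\omega$, $D$ or $P$, the
argument applies to both.

\subsubsection*{Both values are component balanced}

Let $v$ be component additive and $h\in C(g(\rho))$. Each component of a network
$g\subseteq g(\rho)$ lies inside $h$ or is disjoint from $h$, so
$v(g)=v(g\cap h)+v(g\setminus h)$. As this also holds for all subnetworks of $g$, we
have $\omega_g=\omega_{g\cap h}+\omega_{g\setminus h}$, and so
$Y(v,g)=Y(v,g\cap h)+Y(v,g\setminus h)$. The players in $N(h)$ are isolated in
$g\setminus h$, and all other players are isolated in $g\cap h$. Therefore
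\[
\sum_{i\in N(h)}Y_i(v,g)=\sum_{i\in N}Y_i(v,g\cap h)=v(g\cap h).
\]
Put $g=G$ and take expectations.

\subsubsection*{Both values have their bilateral properties}

By (\ref{eq:key}) we have $D_jD_iP=D_iD_jP$. In view of Proposition \ref{prop:pot},
this is balanced contributions for $\Psi^m$ and balanced link contributions for
$\Psi^p$. Since the link $ij$ belongs to both $L_i$ and $L_j$, (\ref{eq:key}) also
gives
\[
\partial_{ij}\Psi^m_i=\partial_{ij}\partial_{L_i}P^m=\partial_{ij}P^m
=\partial_{ij}\partial_{L_j}P^m=\partial_{ij}\Psi^m_j ,
\]
which is equal bargaining power. This step is valid for every network game $v$.

\subsubsection*{Each pair of axioms admits at most one rule}

Let $v$ be component additive, and let $X$ be the difference of two component balanced
rules with the same bilateral property. Then $X$ has that property as well. Suppose
that $X(\rho)\neq0$ for some $\rho$, and choose such a $\rho$ with $\#g(\rho)$
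minimal. By (\ref{eq:delete}) and minimality,
\begin{equation}\label{eq:min}
\partial_bX(\rho)=X(\rho)\ \mbox{ if $b$ meets $g(\rho)$},\qquad
\partial_bX(\rho)=0\ \mbox{ otherwise}.
\end{equation}
Take $ij\in g(\rho)$. By (\ref{eq:min}), each of the first two bilateral properties
reads $X_i(\rho)=X_j(\rho)$. The third reads $n_jX_i(\rho)=n_iX_j(\rho)$, where
$n_i,n_j\geqslant1$ are the numbers of links of $i$ and $j$ in $g(\rho)$. In every
case $X_i(\rho)$ and $X_j(\rho)$ have the same sign in $\{-,0,+\}$.

The sign is thus constant on each component of $g(\rho)$. By component balance the
entries of $X(\rho)$ on a component add up to zero, so they all vanish. The entries
of isolated players vanish by the definition of an allocation rule. Hence
$X(\rho)=0$, a contradiction. This proves the three axiomatizations.
\hfill\rule{0.5em}{0.5em}

\section{Concluding remarks}

The uniqueness step uses the bilateral properties only for players linked in
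$g(\rho)$, so it suffices to impose them for such pairs. It also involves no
distributions other than those obtained from $\rho$ by deleting links. The three
axiomatizations therefore remain true on every subset of $\mathbb P^N$ that is closed
under deletion. Distributions with independent links form one such subset. Point
masses form another, and there we recover the theorems of \citet{JW96} and
\citet{Sl07} for component additive network games.

\citet{Ch22} close by asking whether their two values are the marginals of potentials
in the sense of \citet{HM89}. Proposition \ref{prop:pot} shows that they are, with
player marginals for $\Psi^m$ and half sums of link marginals for $\Psi^p$. The two
functions are also determined by Hart and Mas-Colell's defining condition.

\begin{proposition}
For every network game $v$ and each $x\in\{m,p\}$, the potential $P^x$ is the only
function $F\colon\mathbb P^N\to\mathbb R$ that vanishes when $g(\rho)=\varnothing$ and
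satisfies $\sum_{i\in N}D^x_iF(\rho)=\E\,v(G)$ for all $\rho$.
\end{proposition}
\begin{proof}
The function $P^x$ has these properties because $v(\varnothing)=0$ and $Y^x$
distributes $v(g)$. Let $X$ be the difference of two such functions, and suppose that
$X(\rho)\neq0$ with $\#g(\rho)$ minimal. Then $g(\rho)\neq\varnothing$ and
(\ref{eq:min}) holds. So $0=\sum_iD^x_iX(\rho)=k\,X(\rho)$, where $k=\#N(g(\rho))$ if
$x=m$ and $k=\#g(\rho)$ if $x=p$. As $k>0$, this is a contradiction.
\end{proof}

\noindent
Player marginals would not do for the Expected Position Value. Payoffs of the form
$\partial_{L_i}F$ have balanced contributions by (\ref{eq:key}). For a component
additive $v$, they can thus be component balanced only if they equal $\Psi^m$, and
Example \ref{ex:trade} shows that $\Psi^p$ and $\Psi^m$ can differ.

\end{document}
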